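# Optimal Scaling for Proximal Hamiltonian Monte Carlo on a Product of Laplace Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal samplers replace the gradient of a potential by the gradient of its Moreau envelope. Pillai (2024) proved, for the Langevin algorithm and two classes of smooth targets, that this replacement leaves the scaling exponent unchanged. He pointed to non-differentiable targets and to Hamiltonian Monte Carlo (HMC) as further cases of interest. We determine how much the replacement can gain for HMC on the product of $N$ Laplace densities. The chain is stationary, and the integrator is the leapfrog scheme with a constant step and bounded integration time. Cost is the number of proximal evaluations per unit of expected squared jump in one coordinate.

If the Moreau parameter is at most the step size, the optimal cost is of order $N^{1/2}$. With the best constant parameter it is $N^{5/12}$. If the parameter may follow a prescribed symmetric schedule along the trajectory, it is $N^{3/8}$: an explicit cube-root schedule attains this order, and we prove that no schedule improves on it. For the cube-root schedule the optimal limiting acceptance probability is $0.540$.

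**Keywords:** Hamiltonian Monte Carlo, Optimal Scaling, Proximal Operators, Moreau Envelope, Lower Bounds, Adiabatic Invariants.

## 1. Introduction

Let $\pi^N\propto e^{-\Psi}$ be a density on $\mathbb R^N$. The Hamiltonian flow
$$\dot x=p,\qquad \dot p=-\nabla\Psi(x)$$
conserves volume and the energy $\Psi(x)+\|p\|^2/2$. HMC draws a standard Gaussian momentum, follows this flow for $L$ leapfrog steps of size $h$, and corrects the energy error by a Metropolis test (Neal, 2011). For $L=1$ it is the Metropolis-adjusted Langevin algorithm (MALA) with time step $\delta=h^2/2$.

The errors of the coordinates add up, so $h$ must shrink as $N$ grows. For smooth product targets in stationarity, MALA needs of order $N^{1/3}$ gradients to move a coordinate by a unit distance, and its best acceptance probability is $0.574$ (Roberts and Rosenthal, 1998). For HMC the figures are $N^{1/4}$ and $0.651$ (Beskos et al., 2013).

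### 1.1 Proximal HMC algorithm

For convex $\Psi$ and $\lambda>0$, put
$$\mathrm{Prox}^\lambda_\Psi(x)=\operatorname*{argmin}_y\Big(\Psi(y)+\frac{\|y-x\|^2}{2\lambda}\Big),\qquad f_\lambda(x)=\frac{x-\mathrm{Prox}^\lambda_\Psi(x)}{\lambda}.$$
Then $f_\lambda$ is the gradient of the Moreau envelope. Let $f_0$ be a subgradient of $\Psi$.

A *tuning* consists of $h>0$, an integer $L\ge1$, and a *schedule* of numbers $\lambda_0,\dots,\lambda_L\ge0$ with $\lambda_k=\lambda_{L-k}$. From the current state $x_0$, draw $p_0\sim\mathrm N(0,I_N)$ and iterate
$$q_k=p_k-\tfrac h2f_{\lambda_k}(x_k),\qquad x_{k+1}=x_k+hq_k,\qquad p_{k+1}=q_k-\tfrac h2f_{\lambda_{k+1}}(x_{k+1}).\tag{1}$$
Accept $x_L$ with probability $1\wedge e^{-S}$, where $S$ is the change in the true energy $\Psi(x)+\|p\|^2/2$.

The scheme (1) is a composition of shears, so it preserves volume. Because the schedule is symmetric, restarting from $(x_L,-p_L)$ retraces the path. The chain is therefore reversible for $\pi^N$.

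The choice $L=1$, $\lambda_k=\delta$ is the proximal MALA of Pereyra (2016). Proximal versions of HMC with a constant parameter are due to Chaari et al. (2016) and Shukla et al. (2025).

### 1.2 Motivation

1. Pillai (2024) showed that proximal MALA retains the $N^{1/3}$ scaling, for products of Gaussians and for a class of measures on Hilbert space. He concluded that the proximal map can stand in for the gradient at no loss in scaling. We ask how far "no loss" can be improved to a gain, in the setting suggested by his last two closing comments.

2. For MALA no such gain has been found. Crucinio et al. (2023) let $\lambda$ be a power of $N$. None of the regimes they analyse beats the exponent of the gradient or subgradient algorithm, which is $1/3$ for smooth products and $2/3$ for the Laplace product.

3. For HMC there is room for a gain. Dinh et al. (2024) showed that a kink causes a leapfrog energy error of order $h$, and argued for the scaling $h\asymp N^{-1/2}$. Smoothing a kink to raise the acceptance rate is an established device (Dinh et al., 2017). We know of no earlier determination of the best exponent that Moreau smoothing gives on the Laplace product.

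### 1.3 Main Results

We work with $\Psi(x)=\|x\|_1$, in stationarity, with $hL$ bounded by a fixed constant. Theorem 2 gives matching upper and lower bounds on the number of proximal evaluations per unit of expected squared jump.

| Schedules allowed | Optimal cost | Attained by |
|---|---|---|
| all $\lambda_k\le h$ | $N^{1/2}$ | $\lambda_k=h$ |
| constant | $N^{5/12}$ | $\lambda_k=h^{4/5}$ |
| all symmetric schedules | $N^{3/8}$ | the schedule (2) |

The first row covers subgradient HMC and, for $h\le2$, the Langevin choice $\lambda=\delta$. The schedule in the last row is
$$\lambda_k=h\,\big(1+\min(k,L-k)\big)^{1/3}.\tag{2}$$
Theorem 3 shows that, with this schedule and a fixed integration time, $h$ should be tuned to an acceptance probability of $0.540$.

Changing the potential during a proposal is familiar from nonequilibrium candidate Monte Carlo (Nilmeier et al., 2011). Our analysis of (2) adapts the classical adiabatic invariance of the action (Arnold, 1989).

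### 1.4 High-level explanation of the exponents

This subsection is heuristic. The acceptance probability is of order one when the energy error $\Delta$ of one coordinate satisfies $\mathbb E\Delta^2\approx1/N$. For $\lambda\ge h$ the error has three sources.

- With probability about $\lambda$, an endpoint lies in $[-\lambda,\lambda]$. There the envelope, suitably shifted, misses the potential by about $\lambda$.
- Each passage through $[-\lambda,\lambda]$ causes a quadrature error of about $h^2/\lambda$.
- If $\lambda$ changes during the passage, it does work of about $\lambda\dot\lambda$ on the particle.

Thus we expect
$$\mathbb E\Delta^2\approx\lambda(0)^3+\int\frac{h^4}{\lambda^2}\,dt+\int(\lambda\dot\lambda)^2\,dt .$$
For constant $\lambda$ the minimum is of order $h^{12/5}$. A schedule can start small and grow to $h^{2/3}$, which gives $h^{8/3}$.

Two difficulties remain. The lower bound must exclude cancellations produced by irregular schedules. The upper bound must control slow particles, which cross the origin many times.

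### 1.5 Notation

We write $t_k=kh$ and $T=hL$. The trapezoidal weights are $h_0=h_L=h/2$ and $h_k=h$ otherwise. A bound $T\le T_0$ is fixed throughout. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $T_0$. The standard normal distribution function is $\Phi$.

## 2. The Product of Laplace Densities

For $\Psi(x)=\|x\|_1$ the scheme (1) acts on each coordinate separately. From now on $z_k=(x_k,p_k)\in\mathbb R^2$ denotes one coordinate, and
$$f_\lambda(x)=\max(-1,\min(1,x/\lambda)),\qquad f_0=\operatorname{sgn},\qquad H(x,p)=|x|+p^2/2 .$$
The point $z_0$ has density proportional to $e^{-H}$. Put $F_k=f_{\lambda_k}(x_k)$ and $\Delta=H(z_L)-H(z_0)$. Then $S$ is the sum of $\Delta$ and $N-1$ independent copies of it. The acceptance probability and the efficiency are
$$a_N=\mathbb E[1\wedge e^{-S}],\qquad \mathcal E_N=\frac1L\,\mathbb E\big[(x_L-x_0)^2(1\wedge e^{-S})\big].$$
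An iteration uses $L$ new proximal evaluations, so the cost is $1/\mathcal E_N$.

Since $|F_k|\le1$,
$$|p_k-p_0|\le t_k,\qquad|x_k-x_0-p_0t_k|\le t_k^2/2,\qquad|\Delta|\le2T|p_0|+T^2.\tag{3}$$
Directly from (1),
$$\tfrac12(p_{k+1}^2-p_k^2)=-\tfrac h2q_k(F_k+F_{k+1})+\tfrac{h^2}8(F_{k+1}^2-F_k^2).\tag{4}$$
The map $z_0\mapsto(x_L,-p_L)$ is an area-preserving involution that changes the sign of $\Delta$. Hence, for $\psi\ge0$,
$$\mathbb E\,\psi(\Delta)=\mathbb E[\psi(-\Delta)e^{-\Delta}].\tag{5}$$
Applying (3) to the reversed path also shows that
$$z_L\text{ has a density}\ \lesssim e^{-H(x,p)+2T|p|}.\tag{6}$$

**Lemma 1.** *Let $\rho=\mathbb E(1-e^{-\Delta/2})^2$. For $N\ge2$,*
$$\mathbb E(\Delta^2\wedge1)\lesssim\rho\le\mathbb E\Delta^2,\qquad\mathcal E_N\lesssim h^2L\,e^{-N\rho/4},\qquad1-a_N\le\sqrt{N\rho}.$$

**Proof.** By (5), $\rho=2\mathbb E[(1-e^{-\Delta/2})^2;\Delta>0]\le\mathbb E\Delta^2$. The lower bound on $\rho$ holds pointwise.

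Equation (5) also gives $\mathbb Ee^{-\Delta}=1$, so $\mathbb Ee^{-\Delta/2}=1-\rho/2$. Using $1\wedge e^{-S}\le e^{-S/2}$, Cauchy–Schwarz and (3),
$$L\mathcal E_N\le\big(\mathbb E(x_L-x_0)^4\big)^{1/2}(1-\rho/2)^{N-1}\lesssim T^2e^{-N\rho/4}.$$
Finally, Cauchy–Schwarz gives $1-a_N=\frac12\mathbb E|1-e^{-S}|\le\|1-e^{-S/2}\|_{L^2}$. The square of this norm is $2-2(1-\rho/2)^N\le N\rho$. ∎

## 3. Main Result

Let $\mathcal T_3$ be the set of all tunings with $hL\le T_0$. Let $\mathcal T_1\subset\mathcal T_3$ consist of those with $\max_k\lambda_k\le h$, and $\mathcal T_2\subset\mathcal T_3$ of those with a constant schedule. Put
$$(\alpha_1,\alpha_2,\alpha_3)=\big(\tfrac12,\tfrac5{12},\tfrac38\big).$$

**Theorem 2.** *Consider the stationary chain on the Laplace product. For $N\ge2$ and $i=1,2,3$,*
$$\sup_{\mathcal T_i}\mathcal E_N\asymp N^{-\alpha_i}.$$
*These orders are attained with $T=T_0$, $h\asymp N^{-\alpha_i}$, and respectively $\lambda_k=h$, $\lambda_k=h^{4/5}$ and the schedule (2).*

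**Theorem 3.** *In the same setting fix $T,\ell>0$. Use the schedule (2) with $L$ even, $h=T/L$ and $hN^{3/8}\to\ell$. Then*
$$a_N\to a(\ell)=2\Phi\big(-K\ell^{4/3}/2\big),\qquad N^{3/8}\mathcal E_N\to c_T\,\ell\,a(\ell),$$
*where $c_T,K\in(0,\infty)$ depend only on $T$, and $K$ is given by (18). The function $\ell a(\ell)$ has a unique maximizer, at which $a(\ell)=0.540$ to three decimal places.*

### 3.1 Proof Strategy

Both theorems reduce to the following statements about one coordinate, which are proved in Section 5.

**Proposition 4 (Lower bound).** *Let $(\gamma_1,\gamma_2,\gamma_3)=(1,\frac35,\frac13)$. Every tuning in $\mathcal T_i$ satisfies $\rho\gtrsim h^3L^{\gamma_i}$.*

**Proposition 5 (Upper bound).** *Let $T=T_0$ and let $h$ be sufficiently small.*

*(a) For a constant schedule $\lambda\in[h,1]$, we have $\mathbb E\Delta^2\lesssim h^4/\lambda^2+\lambda^3$.*

*(b) For the schedule (2) with $L$ even, we have $\mathbb E|h^{-4/3}\Delta|^{11/5}\lesssim1$.*

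**Proposition 6 (Limiting variance).** *In case (b), $h^{-8/3}\mathbb E\Delta^2\to K^2\in(0,\infty)$ as $h\to0$. Moreover $x_L\to X(T)$ almost surely, where $X$ solves $\ddot X=-\operatorname{sgn}X$ with initial condition $z_0$.*

## 4. Proof of the Main Result

**Proof of Theorem 2.** Note that $\alpha_i=1/(3-\gamma_i)\le1/2$. By Lemma 1, Proposition 4 and the bound $e^{-y}\lesssim y^{-\alpha_i}$, every tuning in $\mathcal T_i$ satisfies
$$\mathcal E_N\lesssim h^2L\,(Nh^3L^{\gamma_i})^{-\alpha_i}=N^{-\alpha_i}T^{2-3\alpha_i}\lesssim N^{-\alpha_i}.$$

Conversely, Proposition 5 gives $\mathbb E\Delta^2\lesssim h^{1/\alpha_i}$ for the three stated schedules. Take $L=2\lceil CN^{\alpha_i}\rceil$ and $h=T_0/L$. By Lemma 1,
$$L\mathcal E_N\ge\mathbb E[(x_L-x_0)^2\wedge1]-\sqrt{N\mathbb E\Delta^2}.$$
The first term is $\gtrsim1$ by (3). The second is at most half of the first when $C$ is large. ∎

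**Proof of Theorem 3.** Take $T_0=T$. Propositions 5 and 6 give $N\mathbb E\Delta^2\to\Sigma=K^2\ell^{8/3}$ and $N\mathbb E|\Delta|^{11/5}\to0$. As in Beskos et al. (2013) and Vogrinc and Kendall (2021), reversibility determines the mean. Indeed, by (5),
$$\mathbb E\Delta-\tfrac12\mathbb E\Delta^2=\mathbb E\big[\Delta(1-e^{-\Delta})-\tfrac12\Delta^2(1+e^{-\Delta});\,\Delta>0\big]=O\big(\mathbb E|\Delta|^{11/5}\big).$$
Lyapunov's theorem gives $S\Rightarrow\mathrm N(\Sigma/2,\Sigma)$, so $a_N\to2\Phi(-\sqrt\Sigma/2)$.

Removing the first summand from $S$ changes $1\wedge e^{-S}$ by at most $|\Delta|$. By independence, (3) and dominated convergence,
$$L\mathcal E_N\to a(\ell)\,\mathbb E(X(T)-x_0)^2.$$
This is the second limit, with $c_T=\mathbb E(X(T)-x_0)^2/T$.

With $y=K\ell^{4/3}/2$, it remains to maximize the strictly log-concave function $y^{3/4}\Phi(-y)$. The maximizer solves $y\Phi'(y)=\frac34\Phi(-y)$. Thus $y\approx0.6125$ and $2\Phi(-y)\approx0.540$. ∎

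## 5. Key Estimates

### 5.1 A discrepancy inequality

For a fast particle, the energy error turns out to measure how well $L+1$ uniform distributions approximate Lebesgue measure on $[0,T]$. We first bound the quality of any such approximation.

**Lemma 7.** *Let $r_0,\dots,r_L\in[0,T/2]$. Put $\bar r^2=T^{-1}\sum h_kr_k^2$ and $\omega=\bar r+h$. For $\sigma\in[\frac12,1]$, let $G_\sigma$ be the distribution function of the signed measure*
$$\sum_kh_k\,\mathrm{Unif}[t_k-\sigma r_k,\,t_k+\sigma r_k]-\mathrm{Leb}|_{[0,T]}.$$
*There is an absolute constant $c_0>0$ such that*
$$\int_{1/2}^1\|G_\sigma\|_1\,d\sigma\ge c_0\Big(\omega^2+\frac{Th^2}\omega\Big).$$

**Proof.** The integral of $(s-T/2)^2$ against the signed measure is $Th^2/6+\sigma^2T\bar r^2/3$. Since $G_\sigma$ vanishes for $|s-T/2|>T$, integration by parts bounds this integral by $2T\|G_\sigma\|_1$. Hence
$$\|G_\sigma\|_1\ge\omega^2/48.\tag{7}$$
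It remains to obtain the term $Th^2/\omega$.

*Narrow intervals.* Suppose that the indices with $r_k\le h/16$ have total weight $\sum h_k\ge T/4$. For each of them,
$$G_\sigma(s+h/4)-G_\sigma(s)\ge h/4\quad\text{for }s\in(t_k-3h/16,\,t_k-h/16).$$
These intervals are disjoint and there are at least $T/(4h)$ of them. So $\|G_\sigma\|_1\ge Th/256$, which suffices.

*Wide intervals.* Otherwise, by Markov's inequality, the set $\mathcal J=\{k:h/16<r_k\le2\bar r\}$ has weight at least $T/2$. Keeping $\mathcal J$ fixed, we may assume that all $r_j>0$, because $G_\sigma$ is continuous in $L^1$ as a function of $r_j$.

Let $\eta=h/1024$, $\chi(s)=(\eta-|s|)_+$ and
$$\mu_k=\frac{h_k}{2\sigma r_k},\qquad\varphi_k^\pm(s)=\mu_k\,\chi(s-t_k\mp\sigma r_k).$$
Then
$$G_\sigma(s+\eta)-2G_\sigma(s)+G_\sigma(s-\eta)=\sum_k(\varphi_k^--\varphi_k^+)(s)-\chi(s)+\chi(s-T).$$
We also have the pointwise inequality
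$$\Big(\sum_{k\in\mathcal J}\varphi^-_k-\sum_j\varphi^+_j\Big)_+\ge\sum_{k\in\mathcal J}\Big(\varphi_k^--\sum_j\varphi_k^-\wedge\varphi_j^+\Big).$$
Integrating in $s$ and using $\int\chi=\eta^2$, we get
$$4\|G_\sigma\|_1+\eta^2\ge\eta^2\sum_{k\in\mathcal J}\Big(\mu_k-\sum_j(\mu_k\wedge\mu_j)\mathbf 1\{|t_k-t_j-\sigma(r_k+r_j)|<2\eta\}\Big).\tag{8}$$

The indicator vanishes for $j=k$. For $j\ne k$ it vanishes unless $r_k+r_j\ge|k-j|h/2$, and its integral in $\sigma$ is at most $4\eta/(r_k+r_j)$. Also $\mu_k\wedge\mu_j\le2h/(r_k+r_j)$. The inner sum in (8) therefore integrates to at most
$$8\eta h\sum_{j\ne k}\max(r_k,|k-j|h/2)^{-2}\le\frac{64\eta}{r_k}=\frac h{16r_k}.$$
On the other hand, $\int_{1/2}^1\mu_k\,d\sigma\ge h/(8r_k)$. Since $|\mathcal J|\ge T/(2h)$, the right side of (8) integrates to at least $\eta^2T/(64\bar r)$. By (7) the left side is at most $5\|G_\sigma\|_1$. ∎

### 5.2 The lower bound: proof of Proposition 4

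Put $R_k=\operatorname{sgn}x_k-F_k$ and
$$c_k=|x_{k+1}|-|x_k|-\tfrac12(x_{k+1}-x_k)(\operatorname{sgn}x_k+\operatorname{sgn}x_{k+1}).$$
Sum (4) over $k$, using $p_k=(q_{k-1}+q_k)/2$ for $0<k<L$ and $(F_k+R_k)^2=1$. When no $x_k$ vanishes, this gives
$$\Delta=\sum_{k<L}c_k+\sum_{k\le L}h_kp_kR_k+\frac{h^2}8(R_0^2-R_L^2).\tag{9}$$
Here $c_k=0$ unless $x_k$ and $x_{k+1}$ have opposite signs.

*Step 1: particles leaving the origin.* Let $x_0>0$, $p_0\in[2T_0+1,2T_0+2]$ and $A=3T_0+2$. All $p_k$ and $q_k$ lie in $[T_0+1,A]$, so $0<x_k\le x_0+At_k$. By (9), $\Delta\ge\sum h_kR_k$, and every term is nonnegative.

Suppose that some $\lambda_j\ge2(A+1)T$. For $x_0<T$ we then have $R_j\ge1/2$ and $\Delta\ge h/4$. Lemma 1 gives $\rho\gtrsim Th^2=h^3L$, and we are done. We may therefore assume that
$$\max_k\lambda_k\le2(A+1)T.\tag{10}$$

For a constant schedule $\lambda>0$, put $y=\lambda\wedge T$. If $x_0<y/4$, then $R_k\ge1/2$ whenever $t_k\le y/(4A)$. Hence $\Delta\ge y/(16A)$, and
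$$\rho\gtrsim(\lambda\wedge T)^3.\tag{11}$$

*Step 2: fast particles.* Fix $V=\max(4A+4,\,24T_0/c_0)$. Join the points $(t_k,x_k)$ by segments. Extend this polygon with slope $p_0$ for $t<0$ and slope $p_L$ for $t>T$.

For $v\in[V,2V]$ and $s\in[-T,2T]$ off the grid, exactly one $z_0$ gives a polygon that passes through zero at time $s$ with slope $v$. All its slopes are at least $v-T\ge V/2$, so the map $(s,v)\mapsto z_0$ is injective. On the piece containing $s$, the position and slope at a fixed time $t$ are $(v(t-s),v)$, and this pair is an area-preserving function of $z_0$. Thus $dz_0=v\,ds\,dv$.

These $z_0$ lie in a bounded set, on which $|\Delta|\lesssim1$ by (3). With $\sigma=V/v$, Lemma 1 and Cauchy–Schwarz give
$$\int_{1/2}^1\int_{-T}^{2T}|\Delta|\,ds\,d\sigma\lesssim\sqrt{T\rho}.\tag{12}$$

*Step 3: comparison with a straight line.* Put $r_k=\lambda_k/V$, which is at most $T/2$ by (10). Let $\tilde x_k=v(t_k-s)$ and $\tilde R_k=\operatorname{sgn}\tilde x_k-f_{\lambda_k}(\tilde x_k)$. Only a step containing $s$ contributes to $\sum c_k$, so
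$$\sum c_k=v\Big(\int_0^T\operatorname{sgn}(t-s)\,dt-\sum h_k\operatorname{sgn}(t_k-s)\Big).$$
Consequently, in the notation of Lemma 7,
$$\sum c_k+v\sum h_k\tilde R_k=v\Big(\int_0^T\operatorname{sgn}(t-s)\,dt-\sum h_kf_{\lambda_k}(\tilde x_k)\Big)=2vG_\sigma(s).$$

The numbers $x_k$ and $\tilde x_k$ have the same sign and modulus at least $V|t_k-s|/2$. So $R_k=\tilde R_k=0$ unless $|t_k-s|\le2r_k$. In that case, since the force is bounded by one,
$$|p_k-v|\le2r_k+h,\qquad|R_k-\tilde R_k|\le\frac{|x_k-\tilde x_k|}{\lambda_k}\le\frac{2r_k(2r_k+h)}{\lambda_k}=\frac{2(2r_k+h)}V .$$
By (9),
$$|\Delta-2vG_\sigma(s)|\le6\sum_kh_k(2r_k+h)\mathbf 1\{|t_k-s|\le2r_k\}.$$
The integral of the right side over $(s,\sigma)$ is at most $24T\omega^2\le Vc_0\omega^2$. Lemma 7 and (12) now yield
$$\rho\gtrsim\frac{\omega^4}T+\frac{Th^4}{\omega^2}.\tag{13}$$

*Step 4: conclusion.* The right side of (13) is at least
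$$(\omega^4/T)^{1/3}(Th^4/\omega^2)^{2/3}=h^3L^{1/3},$$
which settles $\mathcal T_3$. In $\mathcal T_1$ we have $\omega\le2h$, so $\rho\gtrsim h^3L$. In $\mathcal T_2$, use (11) if $\lambda\ge hL^{1/5}$, and otherwise use (13) with $\omega\le2hL^{1/5}$. Both give $\rho\gtrsim h^3L^{3/5}$. ∎

### 5.3 Estimates for the frozen dynamics

For $\lambda>0$, let
$$u_\lambda(x)=|x|+\frac{(\lambda-|x|)_+^2}{2\lambda},\qquad w_\lambda(x)=\partial_\lambda u_\lambda(x)=\tfrac12\Big(1-\frac{x^2}{\lambda^2}\Big)_+ .$$
Thus $u_\lambda$ is the Moreau envelope plus $\lambda/2$, and $u_\lambda'=f_\lambda$.

For $E\ge\lambda/2$, the *action* $I(E,\lambda)$ is the area of $\{u_\lambda(x)+p^2/2\le E\}$. Let $\bar x$ be a solution of $\bar x''=-f_\lambda(\bar x)$ with energy $E$. Differentiating $I=2\int\sqrt{2(E-u_\lambda)_+}\,dx$ shows that
$$\tau=\partial_EI\ \text{ is the period of }\bar x,\qquad W=-\partial_\lambda I=\int_0^\tau w_\lambda(\bar x)\,dt .$$

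**Lemma 8.** *Put $P=\sqrt E$.*

*(a) We have $\tau\asymp P$, $\tau\ge2\pi\sqrt\lambda$ and $W\lesssim\lambda/P$. The function $I$ is $C^2$, and its second derivatives are $O(1/P)$.*

*(b) Let $r\ge\lambda$. The times in one period at which $|\bar x|\le r$ form at most three intervals, of total length $\lesssim r/P$. If $r\le E/2$, then $|\bar x'|\ge P$ at these times.*

**Proof.** The motion is harmonic in $[-\lambda,\lambda]$ and uniformly accelerated outside. With $y=\sqrt{2(E/\lambda-1)_+}$, this gives
$$\tau=\sqrt\lambda\,(2\pi+4y-4\arctan y).$$
Since $\sqrt\lambda(1+y)\asymp P$, the bounds on $\tau$ follow.

For (b), note that $u_\lambda\le r$ on $[-r,r]$. If $r\le E/2$, the speed there is at least $P$. If $r>E/2$, the whole period is $\lesssim r/P$. Taking $r=\lambda$ gives the bound on $W$.

Differentiating $\tau$,
$$\partial_E\tau=\frac{4y}{\sqrt\lambda(1+y^2)}=O(1/P),\qquad\partial_\lambda\tau=\frac1{\sqrt\lambda}\Big(\pi-2\arctan y-\frac{2y}{1+y^2}\Big)=O(\lambda/P^3).$$
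Finally, $I(E,\lambda)=\lambda^{3/2}I(E/\lambda,1)$. Hence $I$ is $C^2$, and Euler's identity gives $\lambda\,\partial_\lambda^2I=-W/2-E\,\partial_\lambda\tau=O(\lambda/P)$. ∎

### 5.4 The change of action over one period

Put $E_k=u_{\lambda_k}(x_k)+p_k^2/2$ and $I_k=I(E_k,\lambda_k)$. By (4),
$$E_{k+1}-E_k=\int_{\lambda_k}^{\lambda_{k+1}}w_l(x_{k+1})\,dl+e_k-\frac{hq_k}2(f_{\lambda_{k+1}}-f_{\lambda_k})(x_{k+1})+\frac{h^2}8(F_{k+1}^2-F_k^2).\tag{14}$$
Here $e_k$ is the integral of $f_{\lambda_k}$ from $x_k$ to $x_{k+1}$ minus its trapezoidal approximation. With $\psi(y,y')=(-yy')_+$,
$$e_k=\frac{\operatorname{sgn}q_k}{2\lambda_k}\big[\psi(x_k-\lambda_k,x_{k+1}-\lambda_k)-\psi(x_k+\lambda_k,x_{k+1}+\lambda_k)\big].\tag{15}$$

**Lemma 9.** *Let $m<n$. Put $\lambda=\lambda_m$, and let $P,\tau,W$ correspond to $(E_m,\lambda)$. Assume that $t_n-t_m\le\tau$ and*
$$h\le\lambda_m\le\dots\le\lambda_n\le\min(2\lambda,1),\qquad\lambda_{k+1}-\lambda_k\le\beta h\quad(m\le k<n),$$
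*where $0\le\beta\le1$. Put $\varepsilon=h^2P^2/\lambda+h\beta+h\sqrt\lambda$.*

*(a) We have $|I_n-I_m|\lesssim\beta\lambda+P\varepsilon$.*

*(b) Suppose also that $n-m=\lfloor\tau/h\rfloor$, and that any two of the increments $\lambda_{k+1}-\lambda_k$ differ by at most $\zeta\beta h$, where $\zeta\le1$. Then $|I_n-I_m|\lesssim\zeta\beta\lambda+\beta^2P+P\varepsilon$.*

**Proof.** Let $d=\lambda_n-\lambda_m$. We shall use
$$d\lesssim\min(\lambda,\beta P),\qquad h\le\sqrt\lambda\lesssim P,\qquad\varepsilon\lesssim P^2.$$
Let $\bar x$ be the frozen solution through $z_m$ at time $t_m$, and write $\bar x_k=\bar x(t_k)$. By Lemma 8(b), for $r\ge\lambda$,
$$\#\{k\in[m,n]:|\bar x_k|\le r\}\lesssim\frac r{hP}+1.\tag{16}$$

*Step 1: shadowing.* Let $D\ge hP$ and $l\in[\lambda,2\lambda]$. If $|x-\bar x_k|+|l-\lambda|\le D$, then
$$|f_l(x)-f_\lambda(\bar x_k)|+|w_l(x)-w_\lambda(\bar x_k)|\lesssim\min(1,D/\lambda)\,\mathbf 1\{|\bar x_k|\le2\lambda+D\}.\tag{17}$$
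By (16), $h$ times the sum of the right side over $k$ is $\lesssim D/P$.

Put $D_k=hP+d+\max_{m\le j\le k}|x_j-\bar x_j|$. The function $f_\lambda(\bar x(\cdot))$ has total variation $O(1)$ over a period, so its trapezoidal sums differ from its integrals by $O(h)$. Together with (17), this gives
$$|q_k-\bar x'(t)|\lesssim D_k/P\quad\text{for }t\in[t_k,t_{k+1}].$$
Hence $D_{k+1}\le(1+Ch/P)D_k$. There are $O(P/h)$ steps, so $D_n\lesssim hP+d$. In particular
$$|q_k-\bar x'(t_k)|\lesssim h+\beta,\qquad|q_k|\lesssim P .$$

*Step 2: the last three terms of (14) sum to $O(\varepsilon)$.* The last term telescopes to $O(h^2)$. The other two vanish unless $|\bar x_k|\le r$, where $r=C(\lambda+hP)$. By (16), this happens for $O(\lambda/(hP)+1)$ indices. The third term is $O(h^2P\beta/\lambda)$ at each of them, so its sum is $O(h\beta+h^2P\beta/\lambda)=O(\varepsilon)$.

By (15), $|e_k|\lesssim h^2P^2/\lambda$. Let $M$ be a large constant. If $P\le M(\sqrt\lambda+\beta)$, the same count gives
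$$\sum|e_k|\lesssim hP+h^2P^2/\lambda\lesssim\varepsilon.$$
If $P>M(\sqrt\lambda+\beta)$, then $r\le E_m/2$. On each interval of Lemma 8(b), both sequences $x_k\pm\lambda_k$ then move monotonically by at least $hP/2$ per step. But $e_k\ne0$ requires one of them to be $O(hP)$. So only $O(1)$ of the $e_k$ are nonzero, and again $\sum|e_k|\lesssim\varepsilon$.

*Step 3: the work.* The first term of (14) sums to a number in $[0,d/2]$. Thus $|E_n-E_m|\lesssim d+\varepsilon$. By (17), the same sum equals $Q+O(\beta D_n/P)$, where
$$Q=\sum_{k=m}^{n-1}(\lambda_{k+1}-\lambda_k)\,w_\lambda(\bar x_{k+1}).$$

Now expand $I$ along the segment from $(E_m,\lambda_m)$ to $(E_n,\lambda_n)$. At the fraction $s$ of this segment the energy is at least $(1-s)E_m$. By Lemma 8(a), the integral form of the remainder is therefore $O((d+\varepsilon)^2/P)=O(\beta d+P\varepsilon)$. We obtain
$$I_n-I_m=\tau Q-Wd+O(\beta d+P\varepsilon).$$

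The function $w_\lambda(\bar x(\cdot))$ also has total variation $O(1)$, so $h\sum w_\lambda(\bar x_{k+1})\le W+O(h)$. Hence $\tau Q\lesssim\beta\lambda+\beta hP$. Also $Wd+\beta d\lesssim\beta\lambda$. This proves (a).

In case (b), $h\sum w_\lambda(\bar x_{k+1})=W+O(h)$ and $\tau/(t_n-t_m)=1+O(h/P)$. Replacing each increment by the average $d/(n-m)$ gives
$$\tau Q=Wd+O(\zeta\beta\lambda+\beta hP).$$
Since $\beta d\lesssim\beta^2P$, this proves (b). ∎

### 5.5 The upper bound: proof of Proposition 5

Write $v(z)=\sqrt{2H(z)}$ and $v=v(z_0)$. By (3), $\sqrt{E_k}\lesssim1+v$ for all $k$. Since $\lambda_L=\lambda_0$ and $\partial_EI\asymp\sqrt E$,
$$|\Delta|\lesssim\frac{|I_L-I_0|}{\max(v(z_0),v(z_L))}+\lambda_0\mathbf 1\{|x_0|<\lambda_0\}+\lambda_0\mathbf 1\{|x_L|<\lambda_0\}.\tag{$*$}$$

**(a)** Split $[0,L]$ into successive windows of $\lfloor\tau/h\rfloor$ steps, recomputing $\tau$ at the start of each. The last window may be shorter; all others have duration $\asymp P$. Lemma 9(a) with $\beta=0$ gives
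$$|I_L-I_0|\lesssim(1+v)^3\big(h^2/\lambda+h\sqrt\lambda\big).$$
The variable $(1+v)^6/v^2$ is integrable. By $(*)$ and (6), $\mathbb E\Delta^2\lesssim h^4/\lambda^2+h^2\lambda+\lambda^3$, and $h^2\lambda\le\lambda^3$.

**(b)** We estimate $I_{L/2}-I_0$. Let $k_0=\min(L/2,\lfloor|x_0|/(4vh)\rfloor)$.

*The initial segment.* Suppose that $k_0\ge1$, and write $t=t_{k_0}$ and $\lambda=\lambda_{k_0}$. Then $t\le|x_0|/(4v)\le v/8$. By (3), $|x_k-x_0|\le|x_0|/2$ for $k\le k_0$.

If $\lambda\le|x_0|/2$, the force is constant and $E_k=v^2/2$ on this segment. The bound on $W$ gives $|I_{k_0}-I_0|\lesssim\lambda^2/v\le\lambda^2/t$.

If $\lambda>|x_0|/2$, then $t^2\le vt\le\lambda$, and (3) gives $|E_{k_0}-E_0|\lesssim\lambda$. Between $(E_0,\lambda_0)$ and $(E_{k_0},\lambda)$, both first derivatives of $I$ are $O(v+\sqrt\lambda)=O(\lambda/t)$.

In either case,
$$|I_{k_0}-I_0|\lesssim\lambda^2/t\lesssim h(k_0+1)^{-1/3}.$$

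*The remaining windows.* Starting from $m=k_0$, end each window at
$$n=\min\big(m+\lfloor\tau/h\rfloor,\ 2m+1,\ L/2\big).$$
Lemma 9 applies with $\beta=(m+1)^{-2/3}$ and $\zeta=(n-m)/(m+1)$. Since $h(m+1)\lesssim1$,
$$\beta\lambda_m=h(m+1)^{-1/3},\qquad\varepsilon\lesssim(1+v)^2h(m+1)^{-1/3}.$$

If $n-m=\lfloor\tau/h\rfloor$, then $P\asymp h(n-m)$, and Lemma 9(b) gives
$$|I_n-I_m|\lesssim(1+v)^2\,h\,(n-m)(m+1)^{-4/3}.$$
For any other window, Lemma 9(a) gives $|I_n-I_m|\lesssim(1+v)^3h(m+1)^{-1/3}$. Each window of this second kind, except possibly the last, doubles $m+1$. Summing both kinds and adding the initial segment,
$$|I_{L/2}-I_0|\lesssim(1+v)^3h(k_0+1)^{-1/3}\lesssim h^{4/3}(1+v)^4(v/|x_0|)^{1/3}.$$
The last step uses $h(k_0+1)\ge\min(T/2,|x_0|/(4v))$ and $|x_0|\le v^2/2$.

*Conclusion.* The reversed path gives the same bound for $|I_L-I_{L/2}|$ in terms of $z_L$. Since $\lambda_0=h$, inequality $(*)$ yields
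$$|\Delta|\lesssim h^{4/3}\big(\Gamma(z_0)+\Gamma(z_L)\big),\qquad\Gamma(z)=(1+v(z))^4\,|x|^{-1/3}\,v(z)^{-2/3}.$$
We have
$$\int_{\mathbb R}|x|^{-11/15}(2|x|+p^2)^{-11/15}\,dp=C|x|^{-29/30},$$
which is integrable near $x=0$. So $\Gamma^{11/5}$ is integrable against $e^{-H+2T|p|}$, and (6) completes the proof. ∎

### 5.6 The limiting variance: proof of Proposition 6

The exact orbit $X$ crosses zero with speed $v$ at the times $s_j=s_0+2jv$, $j\ge0$. The pair $(s_0,v)$ has a density. Call $z_0$ *generic* if $x_0\ne0$ and no $s_j$ equals $T/2$ or $T$. Generic points form an open set of full measure.

Put $g(t)=\min(t,T-t)^{1/3}$ and $B(\theta)=\{\theta\}(1-\{\theta\})$, where $\{\theta\}$ is the fractional part. For $s_j<T$, let
$$\theta_j^\pm=\frac{s_j\pm h^{2/3}g(s_j)/v}{h}.$$
We claim that $h^{-4/3}\Delta-Y_h\to0$ for generic $z_0$, where
$$Y_h=\sum_{s_j<T}\Big[\frac{2g(s_j)g'(s_j)}{3v}+\frac{v^2}{2g(s_j)}\big(B(\theta_j^+)-B(\theta_j^-)\big)\Big].$$

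*Proof of the claim.* Constants here may depend on $z_0$. Let $\lambda^*=h^{2/3}g(s_j)$, and let $J_j$ be the set of indices with $|t_k-s_j|\le2\lambda^*/v$. Outside these sets, $|X(t_k)|-\lambda_k\ge ch^{2/3}$. The leapfrog scheme integrates a constant force exactly. So before, between and after the sets $J_j$ it conserves energy, and an $O(h^{4/3})$ deviation from $(X,\dot X)$ stays $O(h^{4/3})$.

Assume inductively that the deviation is $O(h^{4/3})$ at the start of $J_j$. By symmetry we may take the crossing to be upward. The set $J_j$ lasts for a time $O(h^{2/3})$ and all forces are bounded. Hence, on $J_j$, both $x_k$ and $X(t_k)$ equal $v(t_k-s_j)+O(h^{4/3})$. Also
$$\lambda_k=\lambda^*+O(h^{4/3}),\qquad\lambda_{k+1}-\lambda_k=h^{5/3}(g'(s_j)+o(1)).$$

Sum (14) over $J_j$.

- The first term gives a Riemann sum. Since $\int w_\lambda\,dx=2\lambda/3$, it equals $h^{4/3}\big(2g(s_j)g'(s_j)/(3v)+o(1)\big)$.
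- In (15) we have $x_{k+i}\mp\lambda_k=vh(k+i-\theta_j^\pm+o(1))$ for $i=0,1$. So $\sum e_k=\frac{v^2h^2}{2\lambda^*}\big(B(\theta_j^+)-B(\theta_j^-)+o(1)\big)$.
- The last two terms contribute $O(h^{5/3})$.

At the end of $J_j$, the energy and the position are thus within $O(h^{4/3})$ of their exact values. The momentum is close to $v>0$, so its error is $O(h^{4/3})$ as well. This completes the induction. It proves the claim and also that $x_L\to X(T)$.

*Averaging.* Let $\theta\in\{\theta_j^\pm\}$ and $\theta'\in\{\theta_{j'}^\pm\}$ be two different phases, and let $(n,n')\in\mathbb Z^2\setminus\{0\}$. We show that $e^{2\pi i(n\theta+n'\theta')}$ tends weakly to zero as a function of $(s_0,v)$, on the generic set where $s_j,s_{j'}<T$.

There $n\theta+n'\theta'$ equals $(ns_j+n's_{j'})/h$ plus $h^{-1/3}$ times a fixed smooth function. If the linear form $ns_j+n's_{j'}$ is not identically zero, one integration by parts against a smooth compactly supported function gives $O(h^{2/3})$. Otherwise $j=j'$ and $n'=-n$. The phase is then $\pm2nh^{-1/3}g(s_j)/v$, and the Riemann–Lebesgue lemma applies because $g(s_j)/v$ has a density.

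The function $B$ has an absolutely convergent Fourier series and variance $1/180$ over a period. On any compact set $\mathcal K$ of generic points, $Y_h$ is uniformly bounded. It follows that $\mathbb E[Y_h^2;\mathcal K]$ converges to the restriction to $\mathcal K$ of the expectation
$$K^2=\mathbb E\Big[\Big(\sum_{s_j<T}\frac{2g(s_j)g'(s_j)}{3v}\Big)^2+\sum_{s_j<T}\frac{v^4}{360\,g(s_j)^2}\Big].\tag{18}$$
By Proposition 5(b), the variables $h^{-8/3}\Delta^2$ are uniformly integrable. We may therefore replace $Y_h$ by $h^{-4/3}\Delta$ and let $\mathcal K$ exhaust the generic set. This gives $h^{-8/3}\mathbb E\Delta^2\to K^2<\infty$. The second sum in (18) shows that $K>0$. ∎

## 6. Closing Comments

- For $L=1$, Lemma 1 and Proposition 4 give $\mathcal E_N\lesssim N^{-2/3}$, uniformly in $\lambda$ and in $h\le T_0$. This agrees with Crucinio et al. (2023). On the Laplace product, smoothing cannot improve the exponent of MALA, although it improves that of HMC.
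- The lower bound concerns the scheme (1) with bounded integration time. It does not cover variable steps, forces that combine several envelopes, or integrators that locate the crossings. Our criterion is the stationary jump distance, and we have not proved mixing-time bounds.
- The upper bounds use the fact that the envelope of $|x|$ differs from $|x|$ by a constant away from the origin. For a smooth potential plus an $\ell^1$ penalty, this suggests applying (2) to the penalty alone. Whether the exponent $3/8$ persists there is left open.
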